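# The optimal convergence factor of inexact Hermitian and skew-Hermitian splitting methods with a given number of skew-Hermitian products

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear systems whose Hermitian part $H$ has its spectrum in a known interval $[\lambda,L]$, $0<\lambda<L$, and whose skew-Hermitian part obeys a known bound $\|S\|_2\le s$. Bai, Golub and Ng proved that inexact Hermitian/skew-Hermitian splitting (HSS) iterations converge when both inner iterations are long enough. For every $\nu\ge1$ we determine, in closed form, the smallest worst-case convergence factor of Krylov-type splitting methods that use $\nu$ products with $S$ and any amount of work with $H$ in each outer step. We construct a stationary iteration that attains this factor without solving any linear system. It needs one product with $H$ per outer step if $s\ge2\sqrt{\lambda L}$, and $\lceil(1+3\lambda L/s^2)^{1/2}\rceil$ products otherwise. If $s<\sqrt{\lambda L}$, a finite $\nu$ already gives a worst-case factor below that of exact HSS. If $s\ge2\sqrt{\lambda L}$, no prescribed sequence of inner step numbers with mean at most $\nu$ gives a better factor.

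*AMS classification:* 65F10; 65Y20

*Keywords:* Hermitian matrix; Skew-Hermitian matrix; Inexact iterations; Optimal convergence factor; Lower bound

## 1. Introduction

Let
$$Ax=b,\qquad A=H+S\in\mathbb C^{n\times n},\qquad H=\tfrac12(A+A^*),\quad S=\tfrac12(A-A^*),\tag{1.1}$$
be a system of linear equations with solution $x^*$. We assume that numbers $0<\lambda<L$ and $s>0$ are known such that
$$\lambda I\preceq H\preceq LI,\qquad \|S\|\le s.\tag{1.2}$$
All norms are Euclidean, and arithmetic is exact. Put
$$\kappa=\frac L\lambda,\qquad \alpha=\sqrt{\lambda L},\qquad \sigma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
The HSS iteration of Bai, Golub and Ng [1],
$$(\alpha I+H)x^{(k+\frac12)}=(\alpha I-S)x^{(k)}+b,\qquad(\alpha I+S)x^{(k+1)}=(\alpha I-H)x^{(k+\frac12)}+b,$$
has worst-case convergence factor $\sigma$.

In [2] the same authors analyzed the inexact variants IHSS(CG, Lanczos) and IHSS(CG, CGNE), in which Krylov iterations replace the two solves. Their main results [2, Theorems 4.3 and 4.8] give a factor between $\sigma$ and $1$, provided that the inner iterations are long enough. For large $\kappa$, their conditions call for at least a constant times $\kappa^{1/4}\ln\kappa$ products with $H$ per outer step. They give no guarantee for shorter inner iterations, and they do not tell how good the resulting factor is.

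Several other approaches reduce the inner work.

- The method of Concus and Golub [4] and Widlund [15] uses one product with $S$ and one exact solve with $H$ per step; see [8] for a recent analysis. Greif and He [7] use an unshifted Hermitian solve within HSS.
- Eckstein and Yao [6] and Svaiter [13] proved convergence of Douglas–Rachford splitting under relative error criteria.
- Chen and Wei [3] replaced the Hermitian solve by one product. With exact skew-Hermitian solves their factor is $(1+\kappa^{-1/2})^{-1/2}$. They treat inexact solves by a perturbation argument.
- The sliding methods of Lan and Ouyang [11] and of Kovalev and Borodich [10] count the two kinds of products separately. With restarts, the latter needs $\mathcal O(\sqrt\kappa)$ products with $H$ and $\mathcal O(1+s/\lambda)$ products with $S$ per digit of accuracy.

The papers [3,10,11] also cover nonlinear problems, and they are the closest to ours. They settle the orders of magnitude, but not the best convergence factor for given inner work.

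The purpose of this paper is to find that factor. Define $\gamma,\delta>0$ and $\Theta\ge0$ by
$$e^{-\gamma}=\sigma,\qquad\sinh\delta=\frac\alpha s,\qquad\Theta=\min\{(\nu-1)\delta,\ \Theta_*\}.$$
Here $\Theta_*=\infty$ if $s\ge\alpha$. If $s<\alpha$, then $\Theta_*>0$ is given by $\cosh\Theta_*=\frac{\alpha^2+s^2}{\alpha^2-s^2}\cosh\gamma$. Let
$$\boxed{\ \varrho_\nu=\frac{\cosh\frac12(\Theta-\gamma)}{\cosh\frac12(\Theta+\gamma)}\Big(\sqrt{1+\xi^2}-\xi\Big),\qquad\xi=\frac{\sinh\delta\,\sinh\gamma}{\cosh\Theta+\cosh\gamma}.\ }\tag{1.3}$$
Then $0<\varrho_\nu<1$ for every $\nu\ge1$.

We prove that no Krylov-type splitting method with $\nu$ products with $S$ per outer step has a worst-case factor below $\varrho_\nu$, even if it solves all Hermitian systems exactly. This class of methods is defined in Section 2.1 and contains the two methods of [2]. We then attain $\varrho_\nu$ by a new iteration that uses
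$$\mu_*=\begin{cases}1,&s\ge2\alpha,\\ \big\lceil\sqrt{1+3\alpha^2/s^2}\,\big\rceil,&s<2\alpha,\end{cases}\tag{1.4}$$
products with $H$ per outer step.

The proofs draw on several known ideas. Tridiagonal examples are the standard source of lower bounds [12], and we control the norm of ours as in Wall's theory of chain sequences [14]. The upper bound is a dissipativity argument in the sense of [9], and one of its terms is the familiar energy of the leapfrog scheme. Building a method from the inequalities that certify its rate is in the spirit of Drori and Taylor [5].

Section 2 describes the class of methods and the new iteration, and Section 3 contains the basic lemmas. Convergence and optimality are treated in Section 4, and the total work in Section 5. Section 6 gives an example and Section 7 some remarks. The theorems are proved in the Appendix.

## 2. The inexact splitting iterations

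We take $x^{(0)}=0$. Any other initial guess is handled by solving for the correction.

### 2.1. Krylov-type splitting methods

Let $\{\nu_k\}$ be a sequence of positive integers. Let $\mathcal K_0$ be the smallest $H$-invariant subspace containing $b$, and let $\mathcal K_{k+1}$ be the smallest $H$-invariant subspace containing
$$\mathcal K_k+S\mathcal K_k+\dots+S^{\nu_k}\mathcal K_k .$$
A *Krylov-type splitting method of type $\{\nu_k\}$* is any method whose iterates satisfy $x^{(k)}\in\mathcal K_k$. If $\nu_k\equiv\nu$, we speak of *type $\nu$*.

Such a method may keep all earlier vectors and choose its coefficients adaptively. It may also apply arbitrary functions of $H$ between two runs of products with $S$. IHSS(CG, Lanczos) and IHSS(CG, CGNE) are examples, with $\nu_k$ the number of products with $S$ in an outer step.

The *worst-case convergence factor* of a method is
$$\limsup_{k\to\infty}\Big(\sup\frac{\|x^{(k)}-x^*\|}{\|x^*\|}\Big)^{1/k},$$
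where the supremum is over all systems of all orders that satisfy (1.2) and have $b\ne0$.

### 2.2. The OIHSS iteration

Dividing (1.1) by $s$ changes neither $x^*$ nor $\mathcal K_k$ nor $\varrho_\nu$. **In this subsection, in Section 3 and in all proofs we therefore assume $s=1$**, so that $\sinh\delta=\alpha$. Fix integers $\nu\ge1$ and $\mu\ge\mu_*$, and write
$$c=\tfrac12(L+\lambda),\qquad d=\tfrac12(L-\lambda),\qquad R=1/\varrho_\nu .$$

*Skew-Hermitian steps.* Let $\phi_1,\dots,\phi_\nu$ be equally spaced from $\phi_1=-\frac12(\Theta+\gamma)$ to $\phi_\nu=\frac12(\Theta-\gamma)$. Put
$$y_j=\alpha\tanh\phi_j,\qquad\beta_j=\frac{\alpha}{\cosh\phi_j}\quad(1\le j\le\nu),\qquad\beta_{\nu+1}=R\beta_1 .$$
For $j<\nu$ define $\psi_j\in[\pi/2,\pi)$ by $\sin\psi_j=\sinh(\phi_{j+1}-\phi_j)/\alpha$, and let $\psi_\nu=\pi/2$. When $\Theta=(\nu-1)\delta$, all $\psi_j$ equal $\pi/2$. For vectors $u,v,x$ set
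$$\zeta_j=\frac{\beta_j-\beta_{j+1}\cos\psi_j}{\beta_{j+1}\sin\psi_j},\qquad r_j(u,v)=\frac{S(u+\zeta_jv)+v-\zeta_ju}{\beta_j},$$
$$U_j(u,v,x)=\Big(\beta_{j+1}x+(u-\beta_jx)\cos\psi_j+v\sin\psi_j,\ \ v\cos\psi_j-(u-\beta_jx)\sin\psi_j\Big).$$

*Coupling.* We abbreviate
$$y=y_\nu,\quad z=-y_1,\quad\beta=\beta_\nu,\quad\beta'=\beta_{\nu+1},\quad t=\frac{\beta'}\beta,\quad D=t-z,\quad\omega=\frac{\beta\beta'}{t+1/t}.$$
We need numbers $\theta,\theta_1,\theta_2$ such that, identically in $x$ and $g$,
$$R^2\theta_1(g+zx)+\omega\theta_2(g+tx)=\theta(g-yx)+\omega(\theta-1)(g-x/t).\tag{2.1}$$
They are chosen as follows.

- If $\alpha>\frac12$, take $\theta=\omega/(1+\omega)$, $\theta_1=-\theta/R^2$ and $\theta_2=1-\theta$.
- If $\alpha\le\frac12$, take $\theta=(Rd-c-y)/D$ and determine $\theta_1,\theta_2$ from (2.1).

In both cases let $\tau=y+\theta D$.

*Hermitian step.* With the Chebyshev polynomial $T_\mu$, define
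$$F(\eta)=\frac{1-T_\mu(\eta)}{\mu^2(1-\eta)},\qquad P(h)=\frac{F((c-h)/d)}{F((c+\tau)/d)},\qquad\chi(h)=\frac1{h+\tau}\Big(1-\frac{L-h}{L+\tau}P(h)\Big).$$
Here $F$ is the normalized Fejér kernel. Since $P(-\tau)=1$, the function $\chi$ is a polynomial of degree $\mu-1$. Section 3 shows that all these quantities are well defined.

**The optimal inexact HSS iteration OIHSS$(\mu,\nu)$.** Set $p=u=v=w=0$. One outer step consists of the following.

1. For $j=1,\dots,\nu-1$, compute
$$\hat x=\frac{p-r_j(u,v)}{\zeta_j-y_j},\qquad p:=p-(y_{j+1}-y_j)\hat x,\qquad(u,v):=U_j(u,v,\hat x).$$
2. Compute $q=r_\nu(u,v)$ and $f=b-(1-\theta)p-\theta q$.
3. Compute
$$\bar w=w+\chi(H)\big(f-(\tau I+H)w\big),\qquad\hat x=\frac{f-(H-\lambda I)\bar w}{\tau+\lambda},\qquad\hat g=b-f+\tau\hat x .$$
4. Compute $e=p-q-D\hat x$, $\ p'=\hat g+z\hat x+\theta_1e$ and $q'=\hat g+t\hat x+\theta_2e$.
5. Set
$$p:=p',\qquad(u,v):=\varrho_\nu\,U_\nu\Big(u,v,\frac{q'-q}{t+1/t}\Big),\qquad w:=\bar w+\varrho_\nu(\bar w-w).$$

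After $k$ outer steps, output $x^{(k)}=(u-Sv)/\beta_1$.

Step 3 is an inexact solve with $\tau I+H$, started from the extrapolated vector $w$. If $Hw$ is updated along with $w$, an outer step costs $\mu$ products with $H$, $\nu$ products with $S$ and $\mathcal O((\mu+\nu)n)$ further operations. The storage is $\mathcal O(n)$.

In the first outer step all products with $S$ act on zero vectors and can be skipped. This pays for the product in the output. Hence the method is of type $\nu$, and $x^{(k)}$ costs at most $k\mu$ products with $H$ and $k\nu$ products with $S$.

## 3. Basic lemmas

Write $\langle u,v\rangle=\operatorname{Re}(v^*u)$. Then $\langle Su,v\rangle=-\langle u,Sv\rangle$ and $\langle Su,u\rangle=0$. We use the quadratic forms
$$\begin{aligned}\Pi(x,g)&=\|g-yx\|^2+\omega\|g-x/t\|^2,&M(x,g)&=\langle g+\lambda x,\ g+Lx\rangle,\\ \Pi'(x,g)&=R^2\|g+zx\|^2+\omega\|g+tx\|^2,\qquad&E(u,v)&=\|u\|^2+\|v\|^2+2\langle Su,v\rangle .\end{aligned}$$
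The first lemma collects the relations among the parameters.

**Lemma 3.1.** *We have $t>1$, $y\ge-\lambda$, $\lambda\le z<\alpha$, and*
$$t-1/t=z-y\le2\lambda,\tag{3.1}$$
$$c+y=\frac{Rd}t,\qquad c-z=\frac{dt}R,\qquad\beta\beta'=Rd\,(t-1/t)=R^2(c-z)-(c+y),\tag{3.2}$$
$$\Pi'-\Pi=(R^2-1)M.\tag{3.3}$$
*Moreover, $D=1/t-y\ge0$, with equality if and only if $\Theta=\Theta_*$. For $j<\nu$ we have $y_{j+1}-y_j=\beta_j\beta_{j+1}\sin\psi_j$ and $\zeta_j>y_j$.*

**Proof.** The definition of $\gamma$ gives $\lambda=\alpha\tanh(\gamma/2)$, $c=\alpha\coth\gamma$ and $d=\alpha/\sinh\gamma$. The bounds on $y$ and $z$, as well as $\xi\le\lambda$, follow from $\Theta\ge0$. By (1.3),
$$t=R\,\frac{\cosh\phi_\nu}{\cosh\phi_1}=\sqrt{1+\xi^2}+\xi,$$
so $t>1$ and $t-1/t=2\xi$. Since $\phi_1+\phi_\nu=-\gamma$, the addition formulas give
$$z-y=\frac{\alpha\sinh\gamma}{\cosh\phi_1\cosh\phi_\nu}=2\xi,\qquad c+y=d\,\frac{\cosh\phi_1}{\cosh\phi_\nu},\qquad c-z=d\,\frac{\cosh\phi_\nu}{\cosh\phi_1}.$$
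Also $\beta\beta'=R\alpha^2/(\cosh\phi_1\cosh\phi_\nu)=2Rd\xi$. This proves (3.1) and (3.2).

The definition of $\omega$ gives
$$\omega\big(\|g+tx\|^2-\|g-x/t\|^2\big)=2\beta\beta'\langle g,x\rangle+(\beta'^2-\beta^2)\|x\|^2.\tag{3.4}$$
Now (3.3) follows by comparing coefficients, using (3.2), $\beta^2=\alpha^2-y^2$ and $\beta'^2=R^2(\alpha^2-z^2)$.

By (3.1), $D=1/t-y$ and $2D=\sqrt{(z-y)^2+4}-(y+z)$. As $y+z\ge0$, the sign of $D$ is that of
$$1-yz=1-\alpha^2\,\frac{\cosh\Theta-\cosh\gamma}{\cosh\Theta+\cosh\gamma}.$$
This is positive for $\Theta<\Theta_*$ and zero for $\Theta=\Theta_*$.

The formula for $y_{j+1}-y_j$ is the subtraction formula for $\tanh$. It implies
$$(\zeta_j-y_j)(y_{j+1}-y_j)=\alpha^2-y_jy_{j+1}-\beta_j\beta_{j+1}\cos\psi_j>0.\qquad\square$$

The next lemma gives an exact energy balance for one product with $S$. The vector $x$ in it may be chosen after the product has been computed.

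**Lemma 3.2.** *We have $E(u,v)\ge\|u-Sv\|^2$. For any $x$, with $g=r_j(u,v)+\zeta_jx$,*
$$E(U_j(u,v,x))-E(u,v)=(\beta_{j+1}^2-\beta_j^2)\|x\|^2+2\beta_j\beta_{j+1}\sin\psi_j\,\langle g,x\rangle .$$

**Proof.** The first claim follows from $E(u,v)=\|u-Sv\|^2+\|v\|^2-\|Sv\|^2$.

Put $\tilde u=u-\beta_jx$, and let
$$\hat u=\tilde u\cos\psi_j+v\sin\psi_j,\qquad\hat v=v\cos\psi_j-\tilde u\sin\psi_j .$$
The form $\langle S\cdot,\cdot\rangle$ is alternating, so this rotation preserves $E$: we have $E(\hat u,\hat v)=E(\tilde u,v)$. Expanding gives
$$\begin{aligned}E(u,v)&=E(\tilde u,v)+\beta_j^2\|x\|^2+2\beta_j\langle\tilde u-Sv,x\rangle,\\E(U_j(u,v,x))&=E(\hat u,\hat v)+\beta_{j+1}^2\|x\|^2+2\beta_{j+1}\langle\hat u-S\hat v,x\rangle .\end{aligned}$$
By the definitions of $\zeta_j$ and $r_j$,
$$\beta_{j+1}(\hat u-S\hat v)-\beta_j(\tilde u-Sv)=\beta_j\beta_{j+1}\sin\psi_j\,(g-Sx).$$
Subtract the two expansions and use $\langle Sx,x\rangle=0$. $\square$

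**Lemma 3.3.** *The numbers $\theta,\theta_1,\theta_2$ are well defined, satisfy (2.1), and obey*
$$R^2\theta_1^2+\omega\theta_2^2\le\theta^2+\omega(1-\theta)^2.\tag{3.5}$$
*Furthermore, $\tau+\lambda>0$ and*
$$\Lambda:=\frac{(R-1)d}{\tau+\lambda}\le\frac{\mu^2+2}3 .\tag{3.6}$$

**Proof.** *Case $\alpha>\frac12$.* Here $\omega(1-\theta)=\theta$, so both sides of (2.1) equal $\theta Dx$. Inequality (3.5) holds because $R>1$. Next,
$$(1+\omega)(\tau+\lambda)=y+\lambda+\omega(1/t+\lambda)>0,$$
while (3.2) gives
$$(R-1)d=y+\lambda+\frac{\beta\beta'}{t+1}=y+\lambda+\omega\Big(\frac1t+\frac{t-1}{t+1}\Big).$$
By (3.1), $(t-1)/(t+1)\le\lambda$, and so $\Lambda\le1+\omega$. Since $\omega\le\beta^2\le\alpha^2$ and $\mu^2\ge1+3\alpha^2$, we obtain (3.6).

*Case $\alpha\le\frac12$.* Now $D>1-\alpha>0$, so (2.1) determines $\theta_1,\theta_2$ uniquely. We have $\tau=Rd-c$. Hence $\tau+\lambda=(R-1)d>0$ and $\Lambda=1$. It remains to prove (3.5).

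Regard $\Pi,\Pi',M$ as real symmetric $2\times2$ matrices acting on $(x,g)^T$. The matrix $\Pi'$ is positive definite. Put $N=(R^2-1)M$ and $a=(1,\tau)^T/D$. At $a$, the forms $g-yx$ and $g-x/t$ take the values $\theta$ and $\theta-1$. Let $a'$ be the vector at which $g+zx$ and $g+tx$ take the values $\theta_1$ and $\theta_2$. Then (2.1) reads $\Pi'a'=\Pi a$. By (3.3), the right side of (3.5) minus the left side is
$$a^T\Pi a-a^T\Pi\,\Pi'^{-1}\Pi a=a^TNa-(Na)^T\Pi'^{-1}Na.\tag{3.7}$$
From $\alpha^2=c^2-d^2$ and (3.2) we get $a^TMa=(R^2-1)d^2/D^2$ and
$$Ma=\frac{Rd}D\binom{c-d/R}1=\frac{Rd}D\left[(1-\theta')\binom z1+\theta'\binom t1\right],\qquad\theta'=\frac{(t-1)d}{RD}=\frac{\alpha^2-z^2}{(t+1)D}>0 .$$
Therefore (3.7) equals
$$\frac{(R^2-1)^2d^2}{D^2}\Big[1-(1-\theta')^2-\frac{R^2\theta'^2}\omega\Big].$$
This is non-negative if and only if $\theta'(1+R^2/\omega)\le2$. Since $R^2(\alpha^2-z^2)/\omega=1+t^2$, the condition reads $\alpha^2-z^2+1+t^2\le2(t+1)D$, that is,
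$$1+\alpha^2\le D(D+2).$$
It holds because $D(D+2)>(1-\alpha)(3-\alpha)\ge1+\alpha^2$ for $\alpha\le\frac12$. $\square$

For $b=0$, an exact solve in Step 3 would give $\hat g=-H\hat x$ and thus $M(\hat x,\hat g)\le0$. The last lemma shows that the inexact solve changes this inequality only by a telescoping term.

**Lemma 3.4.** *There is a quadratic form $\Psi$ with $0\le\Psi(w)\le d^2\|w\|^2$ and the following property. For $b=0$ and any $f,w$, the vectors of Step 3 and $w'=\bar w+\varrho_\nu(\bar w-w)$ satisfy*
$$(R^2-1)M(\hat x,\hat g)\le\Psi(w)-R^2\Psi(w').$$

**Proof.** Put $\epsilon=(\mu^2-1)/6$. We first show that
$$F(\eta)\ge1+\epsilon(\eta-1)\quad(\eta\ge1),\qquad0\le F(\eta)\big(1+\epsilon(1-\eta)\big)\le1\quad(|\eta|\le1).\tag{3.8}$$
The first bound holds because $F(1)=1$, $F'(1)=\epsilon$, and all derivatives of $T_\mu$ at $1$ are non-negative.

For the second, let $\eta=\cos2\varphi$ with $0<\varphi\le\pi/2$. Then $F(\eta)=\sin^2(\mu\varphi)/(\mu^2\sin^2\varphi)$. Unless $F(\eta)=0$, the claim is equivalent to
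$$\mu^2\csc^2(\mu\varphi)-\csc^2\varphi\ge(\mu^2-1)/3 .$$
For $\mu\varphi<\pi$ this follows from the series $\csc^2\varphi=\varphi^{-2}+\frac13+\cdots$, whose coefficients are non-negative. For $\mu\varphi\ge\pi$ we have $\sin\varphi\ge2/\mu$, so the left side is at least $3\mu^2/4$.

Let $h\in[\lambda,L]$. Since $(c+\tau)/d>1$, the two bounds in (3.8) give
$$0\le P(h)\big(1+\epsilon(h+\tau)/d\big)\le1 .$$
By (3.6), $\Lambda-1\le2\epsilon$. Together with $L+\tau>2d$, this yields
$$P(h)\big[\Lambda(h+\tau)+L-h\big]\le L+\tau .$$
It follows that $\chi(h)>0$ and that
$$Z(h):=\frac{\Lambda P(h)}{(L+\tau)\chi(h)}\in[0,1].$$
Put $W=(H-\lambda I)(LI-H)$ and $\Psi(w)=\langle WZ(H)w,w\rangle$. Then $0\le\Psi(w)\le d^2\|w\|^2$.

The inner residual is
$$\bar r=f-(\tau I+H)\bar w=\Lambda^{-1}(LI-H)Z(H)(\bar w-w),$$
and $\hat x=\bar w+\bar r/(\tau+\lambda)$. Consequently,
$$\hat g+\lambda\hat x=-(H-\lambda I)\bar w,\qquad\hat g+L\hat x=(LI-H)\Big[\bar w+\frac2{R-1}Z(H)(\bar w-w)\Big].$$
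Using $Rw'=(R+1)\bar w-w$, we obtain
$$(R^2-1)M(\hat x,\hat g)=\Psi(w)-R^2\Psi(w')-(R^2-1)\big\langle W(I-Z(H))\bar w,\bar w\big\rangle .$$
The last inner product is non-negative. $\square$

## 4. Convergence analyses

The results of this section and the next are stated for general $s$.

### 4.1. Convergence of OIHSS

**Theorem 4.1.** *Let $A$ satisfy (1.2), let $\nu\ge1$, and let $\mu\ge\mu_*$, with $\mu_*$ as in (1.4). Then the OIHSS$(\mu,\nu)$ iterates satisfy*
$$\|x^{(k)}-x^*\|\le C\,\varrho_\nu^{\,k}\,\|x^*\|,\qquad C=\frac{\sqrt{s^2+(L+\lambda)^2/4}}\alpha\,\cosh\frac{\Theta+\gamma}2,$$
*for all $k\ge0$, where $\varrho_\nu<1$ is given by (1.3).*

The number $s$ is only an upper bound, so it may always be raised to $2\alpha$ if it is smaller. Theorem 4.1 therefore supplies a convergent iteration for every pair $\mu,\nu\ge1$, with the factor (1.3) for the value of $s$ that is used.

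### 4.2. Optimality of the convergence factor

**Theorem 4.2.** *Let $0<\lambda<L$, $s>0$ and $\nu_k\equiv\nu\ge1$. For every $k\ge1$ there is a real system satisfying (1.2), with $b\neq0$, such that*
$$\|x-x^*\|\ge\frac s{s+2\lambda}\,\varrho_\nu^{\,k}\,\|x^*\|\qquad\text{for all }x\in\mathcal K_k.\tag{4.1}$$
*Consequently, $\varrho_\nu$ is the smallest worst-case convergence factor among Krylov-type splitting methods of type $\nu$, and OIHSS$(\mu_*,\nu)$ attains it.*

Three special cases are worth recording.

**Corollary 4.3.**

(a) *We have $\varrho_1=s/(\lambda+\sqrt{\lambda^2+s^2})$.*

(b) *If $s\ge\alpha$, then $\varrho_\nu\to\sigma$ as $\nu\to\infty$, and*
$$\varrho_\nu<\frac{\sqrt\kappa-T}{\sqrt\kappa+T},\qquad T=\tanh\frac{(\nu-1)\delta}2 .$$

(c) *If $s<\alpha$ and $\nu\ge1+\Theta_*/\delta$, then*
$$\frac1{\varrho_\nu}-\varrho_\nu=\frac{2(\alpha^2+s^2)}{(L-\lambda)s},\qquad\text{and hence}\qquad\varrho_\nu<\sigma .$$

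**Proof.** Parts (a) and (b) follow from (1.3) and $\tanh(\gamma/2)=\kappa^{-1/2}$.

In (c) we have $D=0$, so $y=1/t$ and $z=t$. By (3.2), $Rd=ct+1$ and $d/R=c/t-1$. Multiplying these gives $c(t-1/t)=\alpha^2-1$. Subtracting them then gives $d(R-1/R)=\alpha^2+1$. This exceeds $d(1/\sigma-\sigma)=2\alpha$. $\square$

The factor in (a) is the classical bound for the Concus–Golub–Widlund method [4,15] under (1.2). Theorem 4.1 reaches it with $\mu_*$ products in place of each exact solve with $H$.

In (b), the factor tends to that of HSS with at most two products with $H$ per outer step. The corresponding statements in [2] let both inner step numbers tend to infinity.

## 5. Efficiency analyses

The methods of [2] allow the number of inner steps to change from one outer step to the next. When $s\ge2\alpha$, this freedom does not improve the worst-case factor.

**Theorem 5.1.** *Let $s\ge2\alpha$, and let $k,\nu\ge1$ be integers.*

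(a) *For any positive integers $\nu_0,\dots,\nu_{k-1}$ with sum at most $k\nu$, there is a real system satisfying (1.2), with $b\ne0$, for which (4.1) holds.*

(b) *Suppose that a method starts from $b$, forms linear combinations, and makes at most $k$ products with $H$ and $k\nu$ products with $S$, in any order fixed in advance. Then its worst-case relative error under (1.2) is at least $\frac s{s+2\lambda}\varrho_\nu^{\,k+1}$. With the same budget, OIHSS$(1,\nu)$ has relative error at most $C\varrho_\nu^{\,k}$.*

Each unit of $\ln(1/\varepsilon)$ in the error bound $\varepsilon$ of OIHSS$(\mu_*,\nu)$ costs
$$W_H=\frac{\mu_*}{\ln(1/\varrho_\nu)}\ \text{ products with }H,\qquad W_S=\frac\nu{\ln(1/\varrho_\nu)}\ \text{ products with }S.$$

If $s\ge\alpha$, take $\nu=1+\lceil2/\delta\rceil$. Corollary 4.3(b) gives $\ln(1/\varrho_\nu)>1.5/\sqrt\kappa$, so $W_H=\mathcal O(\sqrt\kappa)$ and $W_S=\mathcal O(s/\lambda)$. If $\lambda\le s<\alpha$, the choice $\nu=1$ gives the same orders. These are the orders obtained by sliding [10]. By comparison, the conditions of [2] lead to a count of products with $H$ of order at least $\kappa^{3/4}\ln\kappa$.

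Formula (1.3) also determines the constants. Let $\kappa\to\infty$, $s/\alpha\to\infty$ and $\nu\delta\to2\vartheta\in(0,\infty)$. Then $\ln(1/\varrho_\nu)\sim2\kappa^{-1/2}\tanh\vartheta$, and therefore
$$W_H\sim\frac{\sqrt\kappa}2\coth\vartheta,\qquad W_S\sim\frac s\lambda\,\vartheta\coth\vartheta .$$
By Theorem 5.1(b), this trade-off is optimal among the methods described there. The first count approaches its infimum $\sqrt\kappa/2$ as $\vartheta\to\infty$, whereas the second approaches its infimum $s/\lambda$ as $\vartheta\to0$.

## 6. A numerical example

Let $\kappa=10^4$ and $s=10\alpha$, so that $\mu_*=1$. The table gives the guaranteed number of products per decimal digit for OIHSS$(1,\nu)$. Its entries are rounded values obtained from (1.3), not results of experiments.

| $\nu$ | $\ln(1/\varrho_\nu)$ | Products with $H$ | Products with $S$ |
|---|---|---|---|
| 1 | 0.00100 | 2300 | 2300 |
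| 11 | 0.01002 | 230 | 2530 |
| 21 | 0.01564 | 147 | 3090 |
| 41 | 0.01935 | 119 | 4880 |

Exact HSS needs about 115 outer steps per digit in the worst case. For these data, the conditions of [2, Theorem 4.8] require at least 50 CG steps and 39 CGNE steps in every outer step. That guarantee amounts to more than 5700 products with $H$ and 8900 products with $S$ per digit.

## 7. Conclusion and remarks

For all spectral bounds (1.2) and every $\nu\ge1$, we have determined the optimal worst-case factor of Krylov-type splitting methods of type $\nu$. A stationary iteration attains it with $\mu_*$ products with $H$ per outer step. Further work on the Hermitian systems, including exact solves, cannot improve it.

The upper bound concerns OIHSS. We do not claim it for the two iterations of [2], although the lower bound applies to them. The lower bound uses systems whose order grows with $k$, and it does not cover methods that use the entries of $A$, such as triangular splittings or incomplete factorizations.

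Two questions remain open when $s<2\alpha$. One is the optimal factor with fewer than $\mu_*$ products with $H$. The other is whether variable inner step numbers can help. The effect of rounding errors on OIHSS also remains to be studied.

## 8. Appendix

Recall that $s=1$.

**Proof of Theorem 4.1.** We first check that
$$p=(S+zI)x^*,\qquad u=\beta_1x^*,\qquad v=0,\qquad w=x^*\tag{8.1}$$
is a fixed point of the outer step. Start from (8.1). Before the $j$th product with $S$ we have $p=(S-y_jI)x^*$ and $(u,v)=(\beta_jx^*,0)$. This follows by induction, because then $r_j(u,v)=(S-\zeta_jI)x^*$ and Step 1 gives $\hat x=x^*$.

Step 2 gives $q=(S-t^{-1}I)x^*$ and $f=(\tau I+H)x^*$. Steps 3 and 4 give $\bar w=\hat x=x^*$, $\hat g=Sx^*$, $e=0$ and $q'-q=(t+1/t)x^*$. Step 5 restores (8.1). The output at this state is $x^*$.

The iteration is affine. Hence the deviations from (8.1) obey the same recursion with $b=0$. From now on all vectors denote these deviations. Let
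$$V=\|p\|^2+E(u,v)+\Psi(w),$$
and let $V_k$ be its value after $k$ outer steps.

In Step 1 put $g=r_j(u,v)+\zeta_j\hat x$. The old and new values of $p$ are $g-y_j\hat x$ and $g-y_{j+1}\hat x$. So $\|p\|^2$ changes by
$$-2(y_{j+1}-y_j)\langle g,\hat x\rangle+(y_{j+1}^2-y_j^2)\|\hat x\|^2 .$$
We have $y_i^2+\beta_i^2=\alpha^2$ for $i\le\nu$. By Lemmas 3.1 and 3.2, this change is therefore the negative of the change in $E$. Thus Step 1 leaves $V$ unchanged.

Now let $p,u,v,w$ be the values after Step 1. Steps 2 and 3 give $\hat g-\tau\hat x=(1-\theta)p+\theta q$. With the definition of $e$, this implies
$$p=\hat g-y\hat x+\theta e,\qquad q=\hat g-\hat x/t+(\theta-1)e .$$
Expand $R^2\|p'\|^2+\omega\|q'\|^2$ and $\|p\|^2+\omega\|q\|^2$ in powers of $e$. The terms linear in $e$ agree by (2.1), and the quadratic terms are ordered by (3.5). By (3.3) and Lemma 3.4,
$$R^2\|p'\|^2+\omega\|q'\|^2-\|p\|^2-\omega\|q\|^2\le(R^2-1)M(\hat x,\hat g)\le\Psi(w)-R^2\Psi(w').\tag{8.2}$$

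Put $x=(q'-q)/(t+1/t)$ and $g=q+x/t$, so that $q'=g+tx$. Since $\zeta_\nu=1/t$, Lemma 3.2 and (3.4) give
$$E(U_\nu(u,v,x))-E(u,v)=\omega\big(\|q'\|^2-\|q\|^2\big).$$
Substituting this into (8.2), we find
$$R^2\|p'\|^2+E(U_\nu(u,v,x))+R^2\Psi(w')\le V_k .$$
By Step 5 the left side is $R^2V_{k+1}$. Hence $V_k\le\varrho_\nu^{2k}V_0$.

The initial deviation is the negative of (8.1), so
$$V_0=\|Sx^*\|^2+\alpha^2\|x^*\|^2+\Psi(x^*)\le(1+c^2)\|x^*\|^2 .$$
Finally, Lemma 3.2 gives $\beta_1^2\|x^{(k)}-x^*\|^2=\|u-Sv\|^2\le V_k$. Since $\beta_1=\alpha/\cosh\frac12(\Theta+\gamma)$, the theorem follows. $\square$

The examples for the lower bounds are assembled from blocks. The number $t$ is the one fixed in Section 2.2.

A *block of length $\ell$* consists of real numbers $\eta_1,\dots,\eta_\ell$, positive numbers $t_0,\dots,t_\ell$ with $t_0=t_\ell=t$, and non-negative numbers $J_0,\dots,J_\ell$ with $J_0,J_\ell>0$, such that
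$$m_j:=t_jJ_j+J_{j-1}/t_{j-1}>0,\qquad J_j-J_{j-1}=\eta_jm_j\qquad(1\le j\le\ell),\tag{8.3}$$
$$\sum_{j=1}^\ell(\eta_j+\lambda)(\eta_j+L)\,m_j=0.\tag{8.4}$$
Its *ratio* is $J_0/J_\ell$. Multiplying all $J_j$ by one positive number gives a block with the same ratio.

**Lemma 8.1.** *Suppose that for $i=0,\dots,k-1$ we are given a block of ratio $Q_i$ which either has length $\nu_i$ or has some $J_j=0$. Then there is a real system satisfying (1.2), with $b\ne0$, such that*
$$\|x-x^*\|\ge(1+2\lambda)^{-1}(Q_0\cdots Q_{k-1})^{-1/2}\|x^*\|\qquad\text{for all }x\in\mathcal K_k.$$

**Proof.** Rescale the blocks so that the last $J$ of each equals the first $J$ of the next, and concatenate them. This gives sequences satisfying (8.3) for $1\le j\le N-1$, where $N-1$ is the total length. Put $m_0=tJ_0$ and $m_N=J_{N-1}/\lambda$. With indices running from $0$ to $N$, define
$$x_j^*=\sqrt{m_j},\qquad S_{j,j+1}=-S_{j+1,j}=\frac{J_j}{\sqrt{m_jm_{j+1}}},$$
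and let all other entries of $S$ be zero.

For every complex vector $a$,
$$|a^*Sa|\le\sum_{j=0}^{N-1}J_j\Big(\frac{t_j|a_j|^2}{m_j}+\frac{|a_{j+1}|^2}{t_jm_{j+1}}\Big)\le\|a\|^2 .$$
At the index $N$ we used $t=z+D\ge\lambda$. Since $S$ is normal, $\|S\|\le1$. Moreover, $(Sx^*)_j=\eta_jx_j^*$ for $1\le j<N$, and $(Sx^*)_N=-\lambda x_N^*$.

We choose $H$ block diagonal, with the $1\times1$ blocks $H_{00}=L$ and $H_{NN}=\lambda$ at the ends. On the indices of one of the $k$ given blocks, let $\tilde x$ and $\tilde g$ be the restrictions of $x^*$ and $Sx^*$. By (8.4), $\tilde g+\lambda\tilde x$ is orthogonal to $\tilde g+L\tilde x$. Let $\mathcal P$ be the orthogonal projector onto the span of $\tilde g+\lambda\tilde x$. Then $(L-\lambda)\mathcal P\tilde x=-(\tilde g+\lambda\tilde x)$. We take $\lambda I+(L-\lambda)\mathcal P$ as the diagonal block of $H$; it maps $\tilde x$ to $-\tilde g$.

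Thus (1.2) holds, and $b=(H+S)x^*$ is a non-zero multiple of the coordinate vector with index $0$.

Let $\mathcal V_i$ be the coordinate subspace belonging to the index $0$ and the first $i$ blocks. It contains $b$ and is invariant under $H$. As $S$ is tridiagonal, the hypothesis gives $S^j\mathcal V_i\subset\mathcal V_{i+1}$ for $i<k$ and $0\le j\le\nu_i$. Hence $\mathcal K_k\subset\mathcal V_k$, and every $x\in\mathcal K_k$ satisfies
$$\|x-x^*\|^2\ge m_N=\frac{J_0}{\lambda\,Q_0\cdots Q_{k-1}} .$$
On the other hand,
$$\lambda\sum_{j\ge1}m_j\le\sum_{j\ge1}x_j^*(Hx^*)_j=-\sum_{j\ge1}x_j^*(Sx^*)_j=J_0 .$$
So $\|x^*\|^2\le(1+\lambda t)J_0/\lambda$. By (3.1), $t\le1+2\lambda$, and therefore $1+\lambda t\le(1+2\lambda)^2$. $\square$

To construct blocks, define for $|\eta|<\alpha$
$$N_+(\eta)=2(c+\eta)+t(\alpha^2-\eta^2),\qquad f_+(\eta)=\frac{N_+(\eta)}{(\alpha^2-\eta^2)(1-t\eta)}\quad(t\eta<1),$$
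$$N_-(\eta)=2(c-\eta)-\frac{\alpha^2-\eta^2}t,\qquad f_-(\eta)=\frac{N_-(\eta)}{(\alpha^2-\eta^2)(1-\eta/t)}\quad(\eta<t).$$
Note that $N_+>0$, and that $(\eta+\lambda)(\eta+L)=2(c+\eta)\eta+\alpha^2-\eta^2$. When (8.3) holds, the sum in (8.4) therefore equals
$$N_+(\eta_\ell)J_\ell-N_-(-\eta_1)J_0+\sum_{j=1}^{\ell-1}\Big[2(\eta_j-\eta_{j+1})+t_j(\alpha^2-\eta_j^2)+\frac{\alpha^2-\eta_{j+1}^2}{t_j}\Big]J_j.\tag{8.5}$$

**Lemma 8.2.** *Let $\ell\ge1$, $\varphi_++\varphi_-=(\ell-1)\delta$ and $\eta_\pm=\alpha\tanh\varphi_\pm$. Suppose that $t\eta_+<1$, $\eta_-<t$ and $f_+(\eta_+)=f_-(\eta_-)$. Then there is a block of length $\ell$ with ratio $N_+(\eta_+)/N_-(\eta_-)$.*

**Proof.** For $1\le j\le\ell$ put
$$\varphi_j=-\varphi_-+(j-1)\delta,\qquad\eta_j=\alpha\tanh\varphi_j,\qquad B_j=\frac\alpha{\cosh\varphi_j}.$$
Let
$$J_0=\frac1{B_1^2(1-\eta_-/t)},\qquad J_\ell=\frac1{B_\ell^2(1-t\eta_+)},$$
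and for $1\le j<\ell$ let $t_j=B_{j+1}/B_j$ and $J_j=1/(B_jB_{j+1}\cosh\delta)$. Since $\sinh\delta=\alpha$, the addition formulas give
$$1/t_j-\eta_j=t_j+\eta_{j+1}=\cosh\delta,\qquad\eta_{j+1}-\eta_j=B_jB_{j+1}\qquad(1\le j<\ell).$$
The first relation shows that $J_j(1-t_j\eta_j)=B_j^{-2}=J_{j-1}(1+\eta_j/t_{j-1})$ for $1\le j\le\ell$. This is (8.3).

The second relation makes every bracket in (8.5) vanish. The remaining terms of (8.5) equal $f_+(\eta_+)-f_-(\eta_-)=0$. This proves (8.4), and also $N_+(\eta_+)J_\ell=N_-(\eta_-)J_0$. $\square$

**Proof of Theorem 4.2.** By (3.2),
$$N_+(y)=2(c+y)+\beta\beta'=2R^2(c-z)-\beta\beta'=R^2N_-(z).\tag{8.6}$$

Suppose first that $D>0$. Then $\Theta=(\nu-1)\delta$, and
$$(\alpha^2-y^2)(1-ty)=\beta\beta'D=R^2(\alpha^2-z^2)(1-z/t)>0 .$$
Together with (8.6), this gives $f_+(y)=f_-(z)$. Lemma 8.2, with $\varphi_+=\phi_\nu$ and $\varphi_-=-\phi_1$, yields a block of length $\nu$ and ratio $R^2$.

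Suppose now that $D=0$, so that $z=t$ and $y=1/t$. Take
$$\ell=2,\qquad\eta_1=-t,\qquad\eta_2=1/t,\qquad t_1=1,\qquad(J_0,J_1,J_2)=(R^2,0,1).$$
Then (8.3) is immediate, and (8.4) follows from (8.5) and (8.6). This block has ratio $R^2$ and $J_1=0$.

In either case, Lemma 8.1 applied to $k$ copies of the block proves (4.1). The last assertion follows from (4.1) and Theorem 4.1. $\square$

**Proof of Theorem 5.1.** (a) Here $\lambda<\alpha\le\frac12$ and $1<t\le1+2\lambda<2$. So $t\eta<1$ and $\eta<t$ whenever $|\eta|<\alpha$. Write
$$f_+(\eta)=\frac{\frac{2(c+\eta)}{\alpha^2-\eta^2}+t}{1-t\eta}\quad(-\lambda\le\eta<\alpha),\qquad f_-(\eta)=\frac{\frac{2(c-\eta)}{\alpha^2-\eta^2}-\frac1t}{1-\eta/t}\quad(\lambda\le\eta<\alpha).$$
The derivatives of the two numerators have the signs of $(\eta+\lambda)(\eta+L)$ and $(\eta-\lambda)(L-\eta)$, respectively, so both numerators increase. The denominators are positive and decreasing. Also $f_+(-\lambda)=f_-(\lambda)=1/\lambda$. Hence $f_+$ and $f_-$ are positive and increasing on these intervals.

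For $\varphi\ge-\gamma/2$ and $\varphi\ge\gamma/2$, respectively, put
$$G_+(\varphi)=\ln N_+(\alpha\tanh\varphi),\qquad G_-(\varphi)=-\ln N_-(\alpha\tanh\varphi).$$
Differentiation gives $G_\pm'(\varphi)=2/\big(\alpha f_\pm(\alpha\tanh\varphi)\big)$. So both functions are concave. Since $D>0$, the preceding proof shows that
$$G_+(\phi_\nu)+G_-(-\phi_1)=2\ln R,\qquad G_+'(\phi_\nu)=G_-'(-\phi_1)=:\varsigma>0 .$$

Fix $\ell\ge1$, and consider the segment
$$\varphi_++\varphi_-=(\ell-1)\delta,\qquad\varphi_+\ge-\gamma/2,\qquad\varphi_-\ge\gamma/2 .$$
At one end $f_+(\eta_+)=1/\lambda\le f_-(\eta_-)$, and at the other end $f_-(\eta_-)=1/\lambda\le f_+(\eta_+)$. So equality holds at some point of the segment, and Lemma 8.2 gives a block of length $\ell$. By concavity, its ratio $Q$ satisfies
$$\ln Q=G_+(\varphi_+)+G_-(\varphi_-)\le2\ln R+\varsigma(\ell-\nu)\delta .$$
Apply this with $\ell=\nu_0,\dots,\nu_{k-1}$ and add. We obtain $Q_0\cdots Q_{k-1}\le R^{2k}$, and Lemma 8.1 gives (4.1).

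(b) The products with $S$ form at most $k+1$ consecutive runs. Add unused products to one run until the total is $(k+1)\nu$. Then subdivide runs until there are exactly $k+1$ non-empty ones. The output lies in the space $\mathcal K_{k+1}$ that belongs to these run lengths, so the lower bound follows from (a). The upper bound is Theorem 4.1 with $\mu=1$. $\square$
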